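# The Price of Not Knowing the Threshold in Distribution Estimation under Hockey-stick Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Ueno and Wolfer showed that a distribution on $k$ symbols can be estimated from $n$ samples with hockey-stick risk exponentially small in $n/k$, using an add-constant estimator tuned to the threshold $\gamma>1$. We prove that the tuning cannot be removed, and we compute the cost of serving several thresholds with one estimator. An estimator that is consistent at every threshold has exponentially small risk at none. For fixed $k$, the best risk of an estimator that is asymptotically minimax in total variation is $\exp\big(-(\theta+o(1))\sqrt{n/(2\pi(k-1))}\big)$, where $\theta>0$ solves $\theta=\gamma(1-e^{-\theta})$. For large alphabets, we determine all attainable curves of error exponents: every estimator is matched, at all thresholds at once, by a single add-constant estimator. The lower bounds behind these results are non-asymptotic and apply to arbitrary estimators.

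## 1. Introduction

How well a discrete distribution can be learned from samples depends on the loss (Han et al., 2015; Kamath et al., 2015). Under total variation, the minimax risk decays like $\sqrt{k/n}$. Ueno and Wolfer (2026) recently showed that under the hockey-stick divergence $E_\gamma$, with any threshold $\gamma>1$, it decays exponentially in $n/k$.

In applications, the relevant object is often the whole curve $\gamma\mapsto E_\gamma$. In differential privacy, this curve is the privacy profile (Balle et al., 2018). In the related coverage profile of a generative model, the threshold is a sampling budget, which may be chosen after training (Chen et al., 2025). One would therefore like a single estimate that is good at many thresholds, including $\gamma=1$, where $E_\gamma$ is total variation.

The bounds of Ueno and Wolfer do not provide one. Their polynomial and exponential guarantees come from different estimators, and the second estimator depends on $\gamma$. Their lower bounds treat one threshold at a time, so they leave open whether a more elaborate procedure could have all of these guarantees together.

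We show that no such procedure exists. We find the sharp trade-off between total variation risk and hockey-stick risk and, for large alphabets, the sharp trade-off among any compact set of thresholds.

## 2. Notation and background

Throughout, $k\ge2$, $n\ge1$, and $\Delta_k$ is the set of distributions on $[k]=\{1,\dots,k\}$. We observe $n$ independent samples from $p\in\Delta_k$, with counts $T_i$ and frequencies $\hat p_i=T_i/n$. An estimator $q$ is a possibly randomized function of the sample with values in $\Delta_k$. For $\gamma\ge1$, set

$$
E_\gamma(p\|q)=\sum_{i=1}^k(p_i-\gamma q_i)_+,\qquad
R_\gamma(q)=\sup_{p\in\Delta_k}\mathbb E\,E_\gamma(p\|q),\qquad
R^{E_\gamma}(k,n)=\inf_qR_\gamma(q).
$$

Thus $R_1(q)$ is the worst-case total variation (TV) risk. Comparing the sums term by term gives

$$
R_1(q)-(\gamma-1)\le R_\gamma(q)\le R_1(q).\tag{1}
$$

Write $R^{\mathrm{TV}}=R^{E_1}$. It is classical (see Han et al., 2015; Canonne, 2020) that, for a universal $c_0>0$,

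$$
R^{\mathrm{TV}}(k,n)\ge c_0\min\{1,\sqrt{k/n}\}.\tag{2}
$$

For fixed $k$, Kamath et al. (2015) proved that $R^{\mathrm{TV}}(k,n)=(1+o(1))\tau_0$, where

$$
\tau_0=\sqrt{\frac{k-1}{2\pi n}}.
$$

For $1<\gamma<k$, the results of Ueno and Wolfer (2026) include

$$
\frac{k}{n+k}\Big(1-\frac\gamma k\Big)^{n+k}\le R^{E_\gamma}(k,n)\le\min\Big\{\exp\Big(-\frac nk\frac{(\gamma-1)^2}{2\gamma}\Big),\ R^{\mathrm{TV}}(k,n)\Big\}.\tag{3}
$$

We parametrize the add-constant estimators by

$$
q^a_i=(1-a)\hat p_i+a/k,\qquad a\in[0,1].
$$

The exponential upper bound in (3) uses $a=(\gamma-1)/(\gamma+1)$.

Our exponents involve the survival probability $\rho(c)$ of a Poisson branching process with mean $c$. For $0\le c\le1$, it is zero. For $c>1$, it is the unique solution in $(0,1)$ of $\rho=1-e^{-c\rho}$. The function $\rho$ is continuous. Define

$$
\theta(\gamma)=\gamma\rho(\gamma),\qquad I_a(\gamma)=\gamma a\,\rho\big(\gamma(1-a)\big),\qquad\psi(\gamma)=\gamma-1-\log\gamma.
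$$

We record two facts about these functions. First, for $c>1$, the number $1/c$ is the logarithmic mean of $1$ and $1-\rho(c)$. It lies between their geometric and arithmetic means, so

$$
1-c^{-2}\le\rho(c)\le2(1-1/c),\qquad c-1\le c-1/c\le\theta(c)\le2(c-1).\tag{4}
$$

Second, $I_a(\gamma)=\gamma r+\log(1-r)$ with $r=\rho(\gamma(1-a))$. For $\gamma>1$, this expression is maximal only at $r=1-1/\gamma$. Hence

$$
\max_{a\in[0,1]}I_a(\gamma)=\psi(\gamma),\quad\text{attained only at }a^*(\gamma)=1-\frac{\log\gamma}{\gamma-1}.\tag{5}
$$

The function $a^*$ is strictly increasing, by strict concavity of the logarithm.

## 3. Main contributions

We first bound the whole risk curve of some explicit estimators. We then give lower bounds for the risk curve of an arbitrary estimator.

### 3.1 Upper Bounds

**Theorem 3.1.** *For all $a\in[0,1]$ and $\gamma\ge1$, with the convention $k/0=\infty$,*

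$$
R_\gamma(q^a)\le\min\Big\{1,\frac{k}{n\rho(\gamma(1-a))}\Big\}\exp\Big(-\frac nkI_a(\gamma)\Big),\tag{6}
$$

$$
R_1(q^a)\le\max\Big\{\frac{k-1}{k}a,\ \tau_0\Big\}+\frac{k}{2n}.\tag{7}
$$

*Moreover, for every $\gamma>1$ and $b\in[0,1]$, some estimator $q$ satisfies*

$$
R_1(q)\le b+\frac12\sqrt{\frac kn},\qquad R_\gamma(q)\le2\exp\Big(-\frac nk\min\{b\,\theta(\gamma),\psi(\gamma)\}\Big).\tag{8}
$$

*Proof sketch.* For (6), we choose the Chernoff parameter so that the unknown $p_i$ cancels, as in Lundberg's ruin inequality. For (7), a normal approximation bounds each coordinate's error by an affine function of $p_i$. For (8), we cap how much an add-constant estimator may add to any symbol. The full proof is in Section 4.1.

By (7), for fixed $k$, adding about $\sqrt{n/(2\pi(k-1))}$ to every count preserves the minimax TV constant. Pseudocounts of order $\sqrt n$ are classical for squared error (Trybuła, 1958).

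### 3.2 Lower Bounds

The first lower bound says that accuracy in TV limits accuracy at larger thresholds.

**Theorem 3.2.** *Let $\gamma>1$, $0<\eta<1/20$, and*

$$
0<\tau\le\min\Big\{1,\ \frac{\theta(\gamma)}4,\ \frac{\eta(k-1)\rho(\gamma)}{4\gamma}\Big\}.
$$

*Every estimator with $R_1(q)\le\tau$ satisfies*

$$
R_\gamma(q)\ge\tau\exp\left(-\left(\sqrt{(1+20\eta)\frac{n\tau\,\theta(\gamma)}{k-1}}+2\sqrt{\log\frac1\eta}\right)^2\right).
$$

**Corollary 3.1 (Sharp trade-off with TV).** *Fix $\gamma>1$. Suppose that $n/k\to\infty$, $\tau/k\to0$, and $\tau_0+k/(2n)\le\tau\le1$. Then*

$$
\inf_{q:\,R_1(q)\le\tau}R_\gamma(q)=\exp\Big(-(1+o(1))\frac{n}{k-1}\min\{\tau\,\theta(\gamma),\psi(\gamma)\}\Big).
$$

*If $\tau\to0$, an add-constant estimator that does not depend on $\gamma$ attains this rate.*

Suppose that $n/k\to\infty$ and that a sequence of estimators has $R_\gamma\to0$ for every $\gamma>1$. Then $R_1\to0$ by (1), so Corollary 3.1 gives $R_\gamma=\exp(-o(n/k))$ for every $\gamma$. Thus the exponential bound in (3) cannot hold for an estimator that ignores $\gamma$, even if $(\gamma-1)^2/(2\gamma)$ is replaced by any other positive function.

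For fixed $k$, the best risk among asymptotically TV-minimax estimators is

$$
\exp\left(-(\theta(\gamma)+o(1))\sqrt{\frac{n}{2\pi(k-1)}}\right).
$$

For example, $\theta(2)\approx1.594$. The formula holds even for $\gamma\ge k$, where the unconstrained minimax risk is zero.

Theorem 3.2 also gives a finite-sample comparison of the risks themselves.

**Corollary 3.2.** *There is a universal constant $C$ with the following property. Let $q$ use $n$ samples and have TV risk $\tau=R_1(q)\le1/C$. Then the add-constant estimator $q^{\tau/8}$, computed from any $N\ge Cn$ samples, satisfies*

$$
R_\gamma(q^{\tau/8})\le R_\gamma(q)\qquad\text{for all }1\le\gamma\le k.
$$

The second lower bound makes no assumption on the estimator. In it, the parameter $a$ is chosen before the threshold.

**Theorem 3.3.** *Let $1/k\le\eta<1/20$. For every estimator $q$, there is an $a\in[0,1]$ such that, for all $1\le\gamma\le\eta k$,*

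$$
R_\gamma(q)\ge\exp\left(-\left(\sqrt{\frac nk\,I_a\big((1+20\eta)\gamma\big)}+2\sqrt{\log\frac1\eta}\right)^2\right).
$$

**Corollary 3.3 (Attainable exponents and the price of adaptation).** *Let $\Gamma\subset(1,\infty)$ be nonempty and compact. Suppose that $k\to\infty$ and $n/k\to\infty$.*

*(i) For every estimator $q$, there is an $a\in[0,1]$ such that*

$$
\frac kn\log\frac1{R_\gamma(q)}-o(1)\ \le\ I_a(\gamma)\ \le\ \frac kn\log\frac1{R_\gamma(q^a)}\qquad\text{for all }\gamma\in\Gamma.
$$

*The error term is uniform in $q$ and $\gamma$.*

*(ii) The largest fraction of the minimax exponent that one estimator can retain throughout $\Gamma$ satisfies*

$$
\sup_q\inf_{\gamma\in\Gamma}\frac{\log R_\gamma(q)}{\log R^{E_\gamma}(k,n)}\ \longrightarrow\ \operatorname{eff}(\Gamma):=\max_{a\in[0,1]}\min_{\gamma\in\Gamma}\frac{I_a(\gamma)}{\psi(\gamma)}.
$$

*(iii) If $\Gamma$ has at least two points, then $\operatorname{eff}(\Gamma)<1$. For every $\kappa\ge1$,*

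$$
\lim_{\varepsilon\downarrow0}\operatorname{eff}\big([1+\varepsilon,1+\kappa\varepsilon]\big)=\frac{4\kappa}{(1+\kappa)^2}.
$$

For instance, if $\gamma-1$ is small and known only up to a factor of ten, about two thirds of the exponent is lost at some threshold in that range.

*Proof sketch.* A small value of $R_\gamma(q)$ forces the estimator to guard against unlikely alternatives. Even when a symbol has mass $t$, it must receive mass about $u/\gamma$ whenever mass $u$ cannot be ruled out with enough confidence. Theorem 3.2 charges the excess to the TV risk. For Theorem 3.3, the requirements from all thresholds must fit within total mass one. We show that this forces them to lie below a single line, which describes an add-constant estimator. The full proofs are in Sections 4.2–4.4.

**Remark 3.1 (Earlier work).** The closest result in spirit is Theorem 2 of Mourtada (2026). It shows that an estimator with optimal Kullback–Leibler loss at constant confidence pays an extra factor $\log\log(1/\delta)$ in its deviation term at confidence $1-\delta$. The idea that an accurate estimator must occasionally underestimate rare symbols appears there. Related effects of not knowing the confidence level are known for $\chi^2$ loss (Louati, 2025) and mean estimation (Devroye et al., 2016). Those results concern the confidence level under a fixed loss, whereas here the loss varies.

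Our Lemma 4.3 is a constrained risk inequality in the tradition of Brown and Low (1996). It combines the standard Hölder change of measure with Assouad-type averaging over coordinates.

**Remark 3.2 (Discussion on tightness).** Corollaries 3.1 and 3.3 are sharp for the logarithm of the worst-case risk. They do not determine prefactors. We also do not determine all attainable exponent curves for fixed $k$.

For fixed $k$, add-constant estimators need not suffice. Take $k=2$ and $n\ge2$, and give mass $3/5$ to a most frequent symbol. This estimator has $R_{5/2}=0$, and Hoeffding's inequality gives $R_{5/3}\le e^{-n/18}$. An add-constant estimator with $R_{5/2}=0$ needs $a\ge4/5$. With $p_2=1/(4n)$, its $E_{5/3}$ loss is then at least $1/(12n)$ on the event $T_2=1$, which has probability at least $3/16$. Hence Corollary 3.2 fails if its restrictions on $\tau$ and $\gamma$ are both dropped.

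## 4. Proofs

### 4.1 Proof of Theorem 3.1

**Proof of (6).** Let $c>1$, $\beta\ge0$, $\rho=\rho(c)$, and $Y_i=p_i-c\hat p_i-\beta/k$. The binomial moment generating function and the identity $\rho=1-e^{-c\rho}$ give

$$
\mathbb E e^{n\rho Y_i}\le\exp\Big(n\rho p_i-np_i(1-e^{-c\rho})-\frac nk\beta\rho\Big)=e^{-n\beta\rho/k}.
$$

Since $(Y_i)_+\le\min\{p_i,1/(n\rho)\}\,e^{n\rho Y_i}$, we obtain

$$
\sum_i\mathbb E(p_i-c\hat p_i-\beta/k)_+\le\min\Big\{1,\frac k{n\rho(c)}\Big\}e^{-n\beta\rho(c)/k}.\tag{9}
$$

Taking $c=\gamma(1-a)$ and $\beta=\gamma a$ proves (6). If $\gamma(1-a)\le1$, the claim is trivial.

**Proof of (7).** Let $G$ be standard normal. We use the mean central limit theorem (Tyurin, 2009, Theorem 4; Goldstein, 2010). It states that if $\xi_j$ are independent and centered, with total variance $v>0$, then every $1$-Lipschitz $f$ satisfies

$$
\Big|\mathbb Ef\Big(\sum_j\xi_j\Big)-\mathbb Ef(\sqrt v\,G)\Big|\le\frac1v\sum_j\mathbb E|\xi_j|^3.
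$$

For centered Bernoulli variables, the right side is at most $1$.

For $m\ge0$,

$$
\mathbb E|G+m|=m\,\mathbb P(|G|\le m)+\sqrt{2/\pi}\,e^{-m^2/2}\le\sqrt{m^2+2/\pi}.
$$

The last step uses Cauchy–Schwarz and $\mathbb P(|G|\le m)^2\le1-e^{-m^2}$. The latter inequality compares the Gaussian measure of a square with that of its circumscribed disc. By symmetry and scaling, these facts yield

$$
\mathbb E|q^a_i-p_i|\le\frac1n+\sqrt{\frac{2p_i(1-p_i)}{\pi n}+a^2\Big(p_i-\frac1k\Big)^2}.
$$

This also holds trivially when $p_i\in\{0,1\}$.

Put $\bar a=\max\{a,k\tau_0/(k-1)\}$, so that $2/(\pi n)\le4\bar a^2(k-1)/k^2$. The square root is at most

$$
\frac{\bar a}k\sqrt{4(k-1)p_i(1-p_i)+(kp_i-1)^2}=\frac{\bar a}k\big(1+(k-2)p_i\big).
$$

Summing over $i$ and dividing by two proves (7).

**Proof of (8).** Let $g_i=\min\{\hat p_i+b/k,\ q_i^{a^*(\gamma)}\}$. Then $\sum_ig_i\le1\le\sum_i(\hat p_i+b/k)$. Interpolating between these two vectors gives $q\in\Delta_k$ with $g_i\le q_i\le\hat p_i+b/k$.

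The TV distance between $q$ and $\hat p$ is at most $b$, and $R_1(\hat p)\le\frac12\sqrt{k/n}$ by Cauchy–Schwarz. This proves the first bound. For the second, note that

$$
(p_i-\gamma q_i)_+\le(p_i-\gamma\hat p_i-\gamma b/k)_++\big(p_i-\gamma q_i^{a^*(\gamma)}\big)_+.
$$

Sum over $i$, apply (9) to the first term, and apply (6) and (5) to the second. ∎

### 4.2 Proof of Theorem 3.2

We begin with three lemmas, which also serve in Section 4.3. Fix $0<\eta<1/20$ and set

$$
\Lambda=1+20\eta<2,\qquad K(z)=\exp\Big(\big(\sqrt z+\sqrt{\log(1/\eta)}\big)^2\Big).
$$

Expanding the squares shows that

$$
\frac{\eta^3}{K(z)}\ge\exp\Big(-\big(\sqrt z+2\sqrt{\log(1/\eta)}\big)^2\Big).\tag{10}
$$

For $0\le x\le y$, let $D(x,y)=y-x-x\log(y/x)$, with $D(0,y)=y$. This function is nonnegative and homogeneous of degree one.

**Lemma 4.1.** *Let $\beta>0$ and $c\ge0$, with $c\ne1$. There are $0\le x\le y$ such that*

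$$
y=cx+\beta,\qquad y-x=\rho(c)\,y\le2\beta,\qquad D(x,y)=\beta\rho(c).
$$

*Proof.* Write $\rho=\rho(c)$. We have $c(1-\rho)<1$, by (4) when $c>1$. Set

$$
y=\frac{\beta}{1-c(1-\rho)},\qquad x=(1-\rho)y.
$$

Then $y-cx=\beta$ and $\log(y/x)=c\rho$. Hence $D(x,y)=\rho y-c\rho x=\beta\rho$. Also,

$$
D(x,y)=y\big(\rho+(1-\rho)\log(1-\rho)\big)\ge y\rho^2/2.
$$

This gives $\rho y\le2\beta$ when $\rho>0$, and that inequality is trivial when $\rho=0$. ∎

**Lemma 4.2.** *Let $w\in[0,\infty)^k$ have sum $Z\ge1$. Obtain $w'$ by raising one coordinate of $w$ from $t$ to $u\ge t$, and let $p,p'\in\Delta_k$ be the normalizations of $w,w'$. For every event $A$ determined by the $n$ samples and independent randomness,*

$$
\mathbb P_p(A)\ge\eta\quad\Longrightarrow\quad\mathbb P_{p'}(A)\ge1/K\big(nD(t,u)\big).
$$

*Proof.* We may assume $u>t$. Write $D=D(t,u)$. For $s>0$,

$$
\sum_{j:\,p_j>0}p_j\Big(\frac{p_j}{p'_j}\Big)^s=\Big(1+\frac{u-t}Z\Big)^s\Big(1-\frac{t(1-(t/u)^s)}Z\Big)\le\exp\Big(\frac{s(u-t)-t(1-(t/u)^s)}Z\Big).
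$$

If $t=0$, the numerator in the exponent is $sD$. Otherwise, put $v=\log(u/t)$. We have $1-e^{-sv}\ge sv-s^2v^2/2$ and $D=t(e^v-1-v)\ge tv^2/2$, so the numerator is at most $s(1+s)D$. Since $Z\ge1$, the sum is at most $e^{s(1+s)D}$ in both cases.

Hölder's inequality, applied to the likelihood ratio of the sample, now gives

$$
\mathbb P_p(A)\le e^{snD}\,\mathbb P_{p'}(A)^{s/(1+s)}.
$$

Therefore $\log(1/\mathbb P_{p'}(A))\le(1+s)nD+(1+1/s)\log(1/\eta)$. Minimizing over $s$ proves the claim. ∎

**Lemma 4.3.** *Let $t\in\Delta_k$ and $S\subseteq[k]$. For $i\in S$, let $u_i\ge t_i$ and $\gamma_i\ge1$. Put $M=\sum_{j\in S}(u_j-t_j)/\gamma_j$. There is a random $P\in\Delta_k$ such that, when the sample is drawn from $P$, every estimator satisfies*

$$
\mathbb E(q_i-\sigma P_i)_++\frac{K(nD(t_i,u_i))}{\eta^2}\,\mathbb E(P_i-\gamma_iq_i)_+\ \ge\ \frac{(1-\eta)^3}{1+\eta M}\left(\frac{u_i}{\gamma_i(1+u_i-t_i)}-\sigma t_i\right)
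$$

*for all $i\in S$ and $\sigma\in\{0,1\}$.*

*Proof.* Take independent $B_j\sim\mathrm{Bernoulli}(\eta/\gamma_j)$ for $j\in S$. Let $W_j=t_j+B_j(u_j-t_j)$ on $S$ and $W_j=t_j$ elsewhere. Let $P$ be the normalization of $W$.

Fix $i$ and $\sigma$. Let $h$ be the expression in the large parentheses. We may assume $h>0$.

Condition on $(B_j)_{j\ne i}$. Let $p$ and $p'$ be the values of $P$ when $B_i=0$ and $B_i=1$, and let $Z\ge1$ be the sum of $W$ when $B_i=0$. Since $Z+u_i-t_i\le Z(1+u_i-t_i)$,

$$
g:=p'_i/\gamma_i-\sigma p_i\ge h/Z.
$$

Consider the event $A=\{q_i\le\sigma p_i+(1-\eta)g\}$, and write $K_i=K(nD(t_i,u_i))$.

If $\mathbb P_p(A)<\eta$, then $\mathbb E_p(q_i-\sigma p_i)_+\ge(1-\eta)^2g$. Since $\mathbb P(B_i=0)\ge1-\eta$, the first term in the lemma is conditionally at least $(1-\eta)^3g$.

Otherwise, Lemma 4.2 gives $\mathbb P_{p'}(A)\ge1/K_i$. On $A$, we have $p'_i-\gamma_iq_i\ge\gamma_i\eta g$. The second term is then conditionally at least

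$$
\frac{K_i}{\eta^2}\cdot\frac\eta{\gamma_i}\cdot\frac1{K_i}\cdot\gamma_i\eta g=g.
$$

In either case, the conditional sum is at least $(1-\eta)^3h/Z$. Since $\mathbb EZ\le1+\eta M$, Jensen's inequality completes the proof. ∎

We now prove the theorem. Write $\rho=\rho(\gamma)$ and $\theta=\theta(\gamma)$. Apply Lemma 4.1 with $c=\gamma$ and $\beta=\Lambda\gamma\tau/(k-1)$. By the assumptions on $\tau$ and by (4), the resulting pair satisfies

$$
y\le\frac{2\beta}\rho\le\frac{4\gamma\tau}{(k-1)\rho}\le\eta,\qquad(k-1)x\le\frac{(k-1)y}{\gamma^2}\le\frac{4\tau}\theta\le1.
$$

We may therefore apply Lemma 4.3 with $\sigma=1$ and $S=[k-1]$, taking $(t_i,u_i,\gamma_i)=(x,y,\gamma)$ on $S$ and $t_k=1-(k-1)x$. Here $M\le2\Lambda\tau\le4$, and

$$
\frac y{\gamma(1+y-x)}-x\ \ge\ \frac{y-\gamma x-y(y-x)}\gamma\ \ge\ (1-2\eta)\frac\beta\gamma.
$$

Bayes risks are at most worst-case risks, and $\sum_i(q_i-P_i)_+$ is the TV distance. Summing the inequality of Lemma 4.3 over $S$ thus gives

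$$
\tau+\frac{K(nD(x,y))}{\eta^2}R_\gamma(q)\ \ge\ \frac{(1-\eta)^3(1-2\eta)}{1+4\eta}\Lambda\tau\ \ge\ (1-9\eta)(1+20\eta)\tau\ \ge\ (1+\eta)\tau.
$$

Hence $R_\gamma(q)\ge\tau\eta^3/K(nD(x,y))$. Since $nD(x,y)=\Lambda n\tau\theta/(k-1)$, the theorem follows from (10). ∎

### 4.3 Proof of Theorem 3.3

Fix the estimator $q$. Call a triple $(x,y,\gamma)$ *forced* if

$$
1\le\gamma\le\eta k,\qquad0\le x\le y\le x+4\gamma,\qquad K\Big(\frac nkD(x,y)\Big)R_\gamma(q)\le\eta^3.
$$

By homogeneity of $D$, the triple $(sx,sy,\gamma)$ is then also forced for every $s\in[0,1]$.

**Step 1: a mass constraint.** Let $t\in\Delta_k$ and $S\subseteq[k]$. Suppose that $(kt_i,y_i,\gamma_i)$ is forced for each $i\in S$, and that the $\gamma_i$ take at most two values. We claim that

$$
\sum_{i\in S}\frac{y_i}{\gamma_i}\le\Lambda(k-1).\tag{11}
$$

Apply Lemma 4.3 with $\sigma=0$ and $u_i=y_i/k$. Then $M\le4$ and $u_i-t_i\le4\eta$. Write $K_i=K(nD(t_i,u_i))$. For each value $\gamma$ that occurs,

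$$
\sum_{i:\,\gamma_i=\gamma}K_i\,\mathbb E(P_i-\gamma q_i)_+\le\Big(\max_{i:\,\gamma_i=\gamma}K_i\Big)R_\gamma(q)\le\eta^3.
$$

Summing the inequality of the lemma over $S$, and using $\sum_iq_i=1$, gives

$$
1+2\eta\ge\frac{(1-\eta)^3}{(1+4\eta)^2}\cdot\frac1k\sum_{i\in S}\frac{y_i}{\gamma_i}.
$$

The function $(1+2\eta)(1+4\eta)^2(1-\eta)^{-4}$ has a power series with nonnegative coefficients, so it is convex on $[0,1/20]$. It equals $1$ at $0$ and is less than $2$ at $1/20$. It is therefore at most $1+20\eta=\Lambda$. The sum in (11) is thus at most $\Lambda(1-\eta)k\le\Lambda(k-1)$.

**Step 2: one line lies above all forced triples.** Say that a forced triple *violates* $a\in[0,1]$ if

$$
y/\gamma>\Lambda\big((1-a)x+a\big).
$$

Let $L$ be the set of $a$ violated by some forced triple with $x\le1$. Define $H$ in the same way with $x\ge1$. Both sets are relatively open in $[0,1]$.

First, $1\notin L$. Otherwise, use the violating triple on $S=[k-1]$, with $t_i=x/k$ on $S$ and the remaining mass on symbol $k$. This contradicts (11).

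Second, $L\cap H=\varnothing$. Suppose that $(x,y,\gamma)$ and $(x',y',\gamma')$ both violate $a$, with $x\le1\le x'$. Start with $k$ numbers equal to $x$. Raise them continuously to $x'$, one at a time, and stop when their sum is $k$. Call the resulting numbers $kt_1,\dots,kt_k$.

At that point, $k-1$ of the numbers lie in $\{x,x'\}$, and we assign them the corresponding triples. The remaining number equals $sx'$ for some $s\in[0,1]$. We assign it the forced triple $(sx',sy',\gamma')$, which satisfies $sy'/\gamma'\ge\Lambda(1-a)sx'$. Then

$$
\sum_{i=1}^k\frac{y_i}{\gamma_i}>\Lambda\big((1-a)k+a(k-1)\big)\ge\Lambda(k-1),
$$

again contradicting (11).

Third, $0\notin H$. Otherwise, scaling the violating triple by $1/x$ gives a violating triple with first coordinate $1$. This would put $0$ in $L\cap H$.

If $L\cup H$ were all of $[0,1]$, we would have $0\in L$ and $1\in H$. The interval would then be the union of two disjoint nonempty open sets. Hence some $a\in[0,1]$ is violated by no forced triple.

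**Step 3: the risk bound.** Fix this $a$ and any $\gamma\in[1,\eta k]$. Set $c=\Lambda\gamma(1-a)$ and $\beta=\Lambda\gamma a$. Then $\beta<2\gamma$ and $\beta\rho(c)=I_a(\Lambda\gamma)$. Suppose that

$$
K\Big(\frac nk\beta\rho(c)\Big)R_\gamma(q)<\eta^3.
$$

By continuity, this inequality also holds for some $c'>c$ with $c'\ne1$ and some $\beta'\in(\beta,2\gamma)$. Lemma 4.1, applied to $c'$ and $\beta'$, then produces a forced triple $(x,y,\gamma)$ with

$$
y=c'x+\beta'>cx+\beta=\Lambda\gamma\big((1-a)x+a\big).
$$

This triple violates $a$, a contradiction. Therefore $R_\gamma(q)\ge\eta^3/K\big(\frac nkI_a(\Lambda\gamma)\big)$, and (10) finishes the proof. ∎

### 4.4 Proofs of the corollaries

**Proof of Corollary 3.1.** Write $\theta=\theta(\gamma)$ and $\psi=\psi(\gamma)$. By passing to subsequences, we may assume that $\tau\to\tau_\infty\in[0,1]$.

Suppose first that $\tau_\infty=0$. Take

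$$
a=\frac k{k-1}\Big(\tau-\frac k{2n}\Big).
$$

Then $a\to0$, and (7) gives $R_1(q^a)\le\tau$. Since $k/n=o(\tau_0)$, we have $\frac nkI_a(\gamma)=(1+o(1))\,n\tau\theta/(k-1)$. The upper bound follows from (6).

For each fixed $\eta$, Theorem 3.2 eventually applies. The inequality $\tau\ge\tau_0$ gives $n\tau/(k-1)\ge1/(2\pi\tau)$, so the terms $\log(1/\tau)$ and $\log(1/\eta)$ are negligible. Letting $\eta\downarrow0$ gives the lower bound.

Now suppose that $\tau_\infty>0$, which forces $k\to\infty$. The upper bound follows from (8) with $b=\tau-\frac12\sqrt{k/n}$. For the lower bound, the inequality $\log\gamma\ge1-1/\gamma$ and (4) give

$$
\psi\le\frac{(\gamma-1)^2}\gamma\le\frac{(\gamma-1/\gamma)^2}4\le\frac{\theta^2}4.
$$

If $\tau_\infty\theta<\psi$, then $\tau_\infty<\theta/4$, so Theorem 3.2 eventually applies for each fixed $\eta$. If $\tau_\infty\theta\ge\psi$, use Theorem 3.3 together with $I_a(\Lambda\gamma)\le\psi(\Lambda\gamma)$. In both cases, let $\eta\downarrow0$. ∎

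**Proof of Corollary 3.2.** Take $C$ large enough that $\tau\le1/400$ and $\tau<c_0$. Then (2) gives

$$
n\tau^2/k\ge c_0^2.\tag{12}
$$

Put $a=\tau/8$, and let $q^a$ use $N$ samples. By (7) and (12), we have $R_1(q^a)\le\tau/2$ for large $C$. For $\gamma\le1+\tau/2$, inequality (1) then gives $R_\gamma(q^a)\le\tau/2\le R_\gamma(q)$.

Next let $1+400\tau\le\gamma\le k$. By (4), we have $\theta(\gamma)\ge4\tau$ and

$$
\frac{100\gamma\tau}{\rho(\gamma)}\le\frac{100\tau\gamma^2}{\gamma-1}\le k-1.
$$

For the last inequality, the middle expression is at most $1$ when $\gamma\le2$, and at most $200\tau k\le k-1$ when $2\le\gamma\le k$. Thus Theorem 3.2 applies with $\eta=1/25$. Using $(A+B)^2\le2A^2+2B^2$ and (4), we get

$$
R_\gamma(q)\ge25^{-8}\,\tau\exp\big(-16n\tau(\gamma-1)/k\big).
$$

For $1+\tau/2\le\gamma\le1+400\tau$, use monotonicity of $R_\gamma(q)$ and $400\tau\le800(\gamma-1)$. By (12), the factor $25^{-8}$ can be absorbed into the exponent. Hence, for a universal $C_1$,

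$$
R_\gamma(q)\ge\tau\exp\big(-C_1n\tau(\gamma-1)/k\big)\qquad\text{for }1+\tau/2\le\gamma\le k.\tag{13}
$$

In this range, $c=\gamma(1-a)$ satisfies $c-1\ge(\gamma-1)/2$. Therefore

$$
s:=\frac NkI_a(\gamma)\ge\frac Nk\,a\,\theta(c)\ge\frac{N\tau(\gamma-1)}{16k}.
$$

For large $C$, (12) gives $N\tau^2/k\ge32$. Then $s\ge1$ and $\gamma\le e^{\gamma-1}\le e^{s/2}$. By (6),

$$
R_\gamma(q^a)\le\frac{\gamma a}se^{-s}\le\tau\exp\Big(-\frac{N\tau(\gamma-1)}{32k}\Big).
$$

This is at most the right side of (13) once $C\ge32C_1$. ∎

**Proof of Corollary 3.3.** Apply Theorem 3.3 with $\eta=\max\{k^{-1/2},k/n\}$. Then $\eta\to0$, $\eta k\to\infty$, and $\log(1/\eta)=o(n/k)$. The function $(a,\gamma)\mapsto I_a(\gamma)$ is uniformly continuous on compact sets. This proves the first inequality in (i), and the second is (6).

Part (i), together with (5) and (6), gives

$$
\frac kn\log\frac1{R^{E_\gamma}(k,n)}\to\psi(\gamma)
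$$

uniformly on $\Gamma$. Since $\psi$ is bounded away from zero there, (i) bounds the limit superior in (ii) by $\operatorname{eff}(\Gamma)$. The estimator $q^a$ with a maximizing $a$ gives the matching limit inferior.

If $\operatorname{eff}(\Gamma)=1$, then (5) requires a single $a$ to equal $a^*(\gamma)$ for every $\gamma\in\Gamma$. Since $a^*$ is strictly increasing, $\Gamma$ is a single point.

Finally, let $\Gamma=[1+\varepsilon,1+\kappa\varepsilon]$. If $a\ge\varepsilon$, then $I_a(1+\varepsilon)=0$. It therefore suffices to consider $a=\alpha\varepsilon$ with $\alpha\in[0,1]$. By (4), $\rho(c)=2(c-1)_++O((c-1)^2)$ near $c=1$. Consequently,

$$
\frac{I_{\alpha\varepsilon}(1+s\varepsilon)}{\psi(1+s\varepsilon)}\longrightarrow F(\alpha/s),\qquad F(z)=4z(1-z),
$$

uniformly in $\alpha\in[0,1]$ and $s\in[1,\kappa]$.

By concavity, the minimum of $F(\alpha/s)$ over $s$ is $\min\{F(\alpha),F(\alpha/\kappa)\}$. At $\alpha=\kappa/(1+\kappa)$, both terms equal $4\kappa/(1+\kappa)^2$. Increasing $\alpha$ lowers the first term, and decreasing $\alpha$ lowers the second. This proves (iii). ∎
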